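# Computing bisimulation metrics over partitions: a proof by one row operation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Ruan, Comanici, Panangaden, and Precup that the iterates defining the bisimulation metric of a Markov Decision Process (MDP) can be computed exactly over a sequence of state space partitions. Earlier arguments for its central step either translate couplings from states to blocks and back, or rely on linear programming duality. Ours uses a single operation, which shifts part of one row of a coupling to another row. This gives an inequality, and the inequality is an equality because the shift can be undone. We also derive the convergence of the asynchronous algorithm without invoking any outside result.

## Introduction

When an MDP has too many states to be solved directly, a common remedy is to group similar states into blocks. Bisimulation (Larsen and Skou 1991; Givan, Dean, and Greig 2003) identifies states that can be grouped without loss, and bisimulation metrics (Desharnais et al. 2004; Ferns, Panangaden, and Precup 2004) control the loss from coarser groupings. The standard iteration for these metrics is costly, since each round solves a transportation problem for every action and every pair of states.

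Ruan et al. (2015) showed that the iteration can be run on the blocks of successively finer partitions without changing any value. Comanici, Precup, and Panangaden (2015) subsequently studied refinement for more general bases. The theorem of Ruan et al. rests on one identity: if transportation costs depend only on blocks, then the optimal cost over states equals the optimal cost over blocks. They prove it by constructing a map between couplings in each direction.

The identity has a longer history. Ferns, Panangaden, and Precup (2004, Lemma 3.1) obtain it for the zero-distance classes of a pseudometric from the dual linear program. Theirs is the shortest earlier argument we know of, provided that duality is granted. More general forms appear in Baldan et al. (2014, Propositions 3.2 and 4.7) and Terpin, Lanzetti, and Dörfler (2023, Lemma 6.1). Merging the sources of a transportation problem is also a classical technique in operations research (Balas 1965; Zipkin 1980).

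In this paper, we contribute a simpler proof; the statements are due to the authors above. We observe that probability mass can be moved within a block at no cost. Once the mass of each block sits on a single state, the problem over states *is* the problem over blocks. Neither the two maps nor duality is needed.

We then show that the same identity, followed by a standard monotonicity argument, proves the asynchronous theorem of Ruan et al.

## Markov Decision Processes

We fix finite sets $S$ of states and $A$ of actions, and a discount factor $0\le\gamma<1$. Taking action $a$ in state $s$ yields the reward $R^a_s\in\mathbb R$, and the next state is drawn from a distribution $P^a_s$ on $S$. Distributions are written as column vectors.

## Bisimulation metrics

Let $\mu$ and $\nu$ be distributions on a finite set. A **coupling** of $\mu$ and $\nu$ is a nonnegative matrix $\lambda$ with row sums $\mu$ and column sums $\nu$. The set $\Lambda(\mu,\nu)$ of couplings is compact and contains $\mu\nu^T$. For a real cost matrix $h$, the Monge-Kantorovich cost is[^1]

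$$\mathcal T_h(\mu,\nu):=\min_{\lambda\in\Lambda(\mu,\nu)}\ \sum_{s,t}\lambda(s,t)\,h(s,t).$$

The **bisimulation metric** is $d^*:=\sup_n F^n(0)$, where

$$F(h)(s,t):=\max_{a\in A}\Big(|R^a_s-R^a_t|+\gamma\,\mathcal T_h(P^a_s,P^a_t)\Big).\tag{1}$$

Suprema and inequalities of matrices are taken entrywise. Our proofs use nothing about $\mathcal T$ or $F$ beyond these definitions.

[^1]: The displayed definition in Ruan et al. (2015) has a maximum. This is a misprint: their proof uses the infimum, as is standard.

## Iterative refinement algorithm

We identify a **partition** $B$ of $S$ with the matrix whose rows are the indicator functions of its blocks. Thus $B\mu$ lists the masses that $\mu$ gives to the blocks. If $d$ is a matrix indexed by blocks, then

$$(B^TdB)(s,t)=d(\phi,\psi)\qquad\text{for } s\in\phi,\ t\in\psi .$$

The algorithm of Ruan et al. produces partitions $B_n$ and distances $d_n$ between their blocks:

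- $B_0$ has the single block $S$, and $d_0=0$.
- $B_n$ is any refinement of $B_{n-1}$ such that, for every action $a$, both $R^a_s$ and $B_{n-1}P^a_s$ depend only on the block of $B_n$ that contains $s$.
- For blocks $\phi,\psi$ of $B_n$ and states $s\in\phi$, $t\in\psi$,

$$d_n(\phi,\psi):=\max_{a\in A}\Big(|R^a_s-R^a_t|+\gamma\,\mathcal T_{d_{n-1}}(B_{n-1}P^a_s,\,B_{n-1}P^a_t)\Big).\tag{2}$$

The second item restates their span conditions, since a function is in the span of the block indicators exactly when it is constant on blocks. It makes (2) independent of the choice of $s$ and $t$.

**Theorem 1** (Ruan et al. 2015, Theorem 1). *For every such sequence and every $n$, we have $B_n^Td_nB_n=F^n(0)$. Consequently,*

$$d^*=\sup_n B_n^Td_nB_n .$$

*Proof.* Let $B$ be a partition, let $d$ be any real matrix indexed by its blocks, and put $h=B^TdB$. We claim that for all distributions $\mu,\nu$ on $S$,

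$$\mathcal T_h(\mu,\nu)=\mathcal T_d(B\mu,B\nu).\tag{3}$$

A *move* turns $\mu$ into $\mu'$ by transferring mass $\varepsilon$, with $0<\varepsilon\le\mu(u)$, from a state $u$ to another state $v$ of the same block. In an optimal coupling of $\mu$ and $\nu$, shift the fraction $\varepsilon/\mu(u)$ of each entry $(u,t)$ to the entry $(v,t)$. The entries stay nonnegative, the row sums become $\mu'$, and the column sums stay $\nu$. The cost is unchanged, because rows $u$ and $v$ of $h$ are equal. Hence $\mathcal T_h(\mu',\nu)\le\mathcal T_h(\mu,\nu)$. Transferring $\varepsilon$ back is also a move, so equality holds. The same argument with columns applies to moves of $\nu$.

Moves do not alter $B\mu$ or $B\nu$, so they preserve both sides of (3). We may therefore choose one state $s_\phi$ in each block $\phi$ and assume that all the mass of $\mu$ and $\nu$ has been moved to these states. Every coupling then vanishes outside the entries $(s_\phi,s_\psi)$. On these entries, the prescribed row and column sums are $B\mu$ and $B\nu$, and the costs are $d(\phi,\psi)$. The two sides of (3) are now the same minimization problem, which proves the claim.

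By (3), definition (2) reads

$$B_n^Td_nB_n=F\big(B_{n-1}^Td_{n-1}B_{n-1}\big).$$

Since $d_0=0$, induction gives $B_n^Td_nB_n=F^n(0)$. Taking the supremum over $n$ completes the proof. $\square$

The closing induction is that of Ruan et al. The simplification lies in the proof of (3), which we now compare with the other routes to it.

**Translating couplings:** Ruan et al. prove two separate inequalities. For one, they sum a coupling over blocks. For the other, they spread a coupling $\bar\lambda$ of $B\mu$ and $B\nu$ over states. In its most compact form, their second construction is

$$\lambda(s,t)=\bar\lambda(\phi,\psi)\,\frac{\mu(s)}{(B\mu)(\phi)}\,\frac{\nu(t)}{(B\nu)(\psi)},\qquad s\in\phi,\ t\in\psi,$$

which is known in operations research as fixed-weight disaggregation (Zipkin 1980). Marginals and costs must be checked for both maps, and blocks of mass zero need a separate convention. Both maps can be built from row and column shifts, but our proof never has to build them. It checks one shift and gets the opposite inequality by reversing the move. Blocks of mass zero need no attention, since they contain nothing to move.

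**Duality:** When $h$ is a pseudometric, $\mathcal T_h(\mu,\nu)$ is the maximum of $f^T(\mu-\nu)$ over functions satisfying $f(s)-f(t)\le h(s,t)$. Such functions are constant on blocks, and (3) follows by collecting terms, as in Ferns, Panangaden, and Precup (2004). This last step is as brief as our argument. Reaching it from the coupling definition, however, takes strong duality, the reduction from two dual potentials to one, and a check that the iterates are pseudometrics. The proof above needs none of these.

**Gluing:** When $h$ is a pseudometric, invariance under moves is also a consequence of the triangle inequality for $\mathcal T_h$, because $\mathcal T_h(\mu,\mu')=0$. That inequality is usually proved by gluing two couplings into a distribution on triples (Peyré and Cuturi 2019, Section 2.4). The row shift handles the only case we need directly, with no assumption on $d$.

## Asynchronous partitioning

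The asynchronous algorithm refines and updates only part of the state space at each step:

- $B_1$ is a partition on whose blocks all rewards are constant, and $d_1$ satisfies $0\le B_1^Td_1B_1\le F(0)$.[^2]
- For $n\ge2$, a union $U_n$ of blocks of $B_{n-1}$ is selected. The partition $B_n$ keeps the blocks outside $U_n$, and splits each block inside $U_n$ according to the value of $(B_{n-1}P^a_s)_{a\in A}$.
- If $\phi,\psi\subseteq U_n$, then $d_n(\phi,\psi)$ is given by (2). Otherwise it is the value of $d_{n-1}$ on the blocks that contain $\phi$ and $\psi$.

The splitting rule and the choice of $B_1$ make (2) well defined wherever it is used. Ruan et al. take $U_n$ to be the union of two blocks. The divergent sum in their hypothesis counts the steps at which two given states both lie in $U_n$.

[^2]: Ruan et al. leave $d_1$ unspecified. Our condition covers both natural choices, the zero matrix and the largest difference in immediate rewards.

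**Theorem 2** (Ruan et al. 2015, Theorem 3). *If every pair of states lies in $U_n\times U_n$ for infinitely many $n$, then $d^*=\sup_n B_n^Td_nB_n$.*

The original proof appeals to a convergence theorem of Comanici, Panangaden, and Precup (2012). We instead spell out the usual argument for asynchronous monotone iterations (Bertsekas and Tsitsiklis 1989).

*Proof.* Put $h_n=B_n^Td_nB_n$. By (3), $h_n$ equals $F(h_{n-1})$ on $U_n\times U_n$ and equals $h_{n-1}$ elsewhere. The map $F$ is monotone because couplings are nonnegative. Since $F(0)\ge0$, the sequence $F^n(0)$ is nondecreasing, and induction gives

$$0\le h_n\le F^n(0)\le d^*.$$

It remains to show that, for each $k$, we have $h_n\ge F^k(0)$ for all large $n$. This holds for $k=0$. Suppose that $h_n\ge F^k(0)$ for all $n\ge N$. By monotonicity, every value written after step $N$ is at least the corresponding entry of $F^{k+1}(0)$. There are finitely many entries and each is written at some step after $N$, so $h_n\ge F^{k+1}(0)$ for all large $n$. Hence $\sup_n h_n\ge\sup_k F^k(0)=d^*$. $\square$

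## Conclusion and future work

We proved that the bisimulation iteration can be carried out exactly over partitions, using only the fact that mass can be shifted between two rows with equal costs. No metric axiom enters the argument. Theorem 1 therefore remains true if $|R^a_s-R^a_t|$ is replaced in (1) and (2) by any real function of the two rewards.

The proof does use the finiteness of $S$, which lets us gather the mass of each block in finitely many moves. It would be interesting to know whether a similarly direct argument exists for continuous state spaces, or for bases whose elements overlap.
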